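# On the Asymptotically Best Norm for Image Retrieval by Example with Independent Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tarel and Boughorbel modeled image retrieval by example and searched their model for the best $L_\beta$ distance. We determine how much can be gained by searching over all norms, and more generally over all functions of the feature difference whose balls are convex. We assume many iid components, small iid symmetric offsets between classes, and one threshold for all queries. The pdf of a component difference must be positive, with finite variance and mild regularity. We obtain the exact limit of the best average precision and show that an Orlicz norm attains it. For gamma and Weibull features of shape at most 1, no norm is asymptotically better than $L_1$. For differences with pdf proportional to $e^{-|x|^p}$, the same holds if and only if $p\le 3/2$. Convexity itself can be very costly: with gamma features of shape $b<1/2$ and offsets $\pm\epsilon$, every norm needs at least of order $\epsilon^{-2-4b}$ components, whereas a truncated metric needs $O(\epsilon^{-2b})$. The main tool is a dimension-free inequality comparing product measures on arbitrary convex sets.

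## 1. INTRODUCTION

A retrieval system usually ranks images by a norm of the difference between two feature vectors. Besides the $L_\beta$ distances, there are quadratic forms, transport norms, sorted norms and norms learned from data. Most of them are not sums over components.

Tarel and Boughorbel [13] proposed to choose the similarity measure from a statistical model of the features. For sums over components, they approximated the average precision using the central limit theorem and a Taylor expansion. Among the $L_\beta$ distances, they found that $L_2$ is best for Gaussian features and $L_1$ for exponential features. They also found numerically that $L_1$ is best when the pdf of the differences is proportional to $e^{-|x|^p}$ with $1\le p\le1.7364$. This leaves a question: how much better could one do with an arbitrary norm?

Earlier comparisons concern particular families or different problems. Likelihood-based measures are proposed in [2, 12], and non-Euclidean distances are studied in [1, 6]. Tests based on $L_\beta$ are compared in high dimension in [9, 10]. The closest results are in regression. Feng, Kao, Xu and Samworth [5] find the best convex loss that is a sum over observations, by projecting the score on a cone. Our one-dimensional criterion is a second-order analogue of theirs. Celentano [3] shows that permutation-invariant convex penalties behave like separable ones in Gaussian models. We need a bound for non-Gaussian features, with neither separability nor invariance. The Neyman–Pearson lemma alone cannot provide it, since that lemma also covers non-convex measures, which can be polynomially better. To our knowledge, the optimum over all norms has not been obtained before.

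In Section 2, we describe the model. Section 3 states the exact limit of the best precision under the assumptions of that model. In Section 4, we prove the inequality for convex sets, and in Section 5 we deduce the limit from it. Section 6 applies the result to pdfs considered in [13]. Finally, Section 7 measures the cost of requiring convex balls.

## 2. STATISTICAL MODEL

As in [13], a feature vector in $\mathbb R^N$ is a class center plus iid perturbations with pdf $e$. Let $q$ be the query and $s$ a vector of the database. When they are in the same class, $q-s=v$ has iid components with the even pdf
$$f(x)=\int e(x+y)\,e(y)\,dy .$$
Otherwise $q-s=v+m$, where $m$ is the difference of the centers. We take the $m_i$ iid and independent of $v$. Their law $\pi$ is symmetric, supported in $[-\epsilon,\epsilon]$, and not concentrated at 0.

A similarity measure is a function $d$ of $q-s$. It may depend on $N$, $f$ and $\pi$, but not on $m$. With $D_{11}(t)=P(d(v)\le t)$ and $D_{12}(t)=P(d(v+m)\le t)$, its average precision is
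$$\overline P(d)=\sup_t\ \min\{D_{11}(t),\,1-D_{12}(t)\}. \tag{1}$$
For continuous cdfs, this is the value of $D_{11}$ where $D_{11}+D_{12}=1$, which is the criterion of [13].

When $m_i=\pm\epsilon$ and $d$ ignores the signs of the components, (1) is also the precision for each fixed $m$. For any $d$, it is at least the precision for the worst sign pattern, as one sees by taking the smallest of the thresholds used for the different patterns.

We call $d$ **convex** if all its balls $\{d\le t\}$ are convex. Every norm is convex in this sense. Let $\overline P_{\rm cvx}$ be the supremum of (1) over convex measures. Boundaries of convex sets have Lebesgue measure zero, so we may take these sets closed.

The even pdf $f$ is fixed, and we make two assumptions on it.

- **(A1)** $f$ has finite variance, and is positive and continuous away from 0. Either it is also positive and continuous at 0 (the *bounded case*), or it is nonincreasing on $(0,\infty)$ with $f(0+)=\infty$ (the *unbounded case*).
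- **(A2)** $f$ is $C^2$ for large $|x|$, and $F^2/f$ is integrable at infinity, where $F(x)=\sup_{|u|\le1}(f+|f'|+|f''|)(x+u)$.

No smoothness is required near 0. Section 6.1 checks these assumptions for the whole family fitted to color histograms in [13].

## 3. OPTIMIZATION CRITERION

Let $\mathcal C$ be the set of convex functions $\delta:\mathbb R\to\mathbb R$ in $L^2(f)$. For $\delta\in\mathcal C$, the second derivative $d\delta'$ is a nonnegative measure, and $\sigma(\delta)$ denotes the standard deviation of $\delta(v_1)$. Put $h=f/f(0)$ in the bounded case, and let $h$ be the indicator of $\{0\}$ in the unbounded case. We define
$$\Lambda(\delta)=\int h\,d\delta',\qquad \kappa=\sup_{\delta\in\mathcal C\text{ nonconstant}}\frac{\Lambda(\delta)}{\sigma(\delta)},\qquad \gamma=\frac{E|v_1+m_1|-E|v_1|}{2}. \tag{2}$$
The number $\gamma\in(0,\epsilon/2]$ measures the size of the offsets. We write $G$ for the standard Gaussian cdf.

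**Theorem 1.** *Assume (A1) and (A2). Then $0<\kappa<\infty$, and the supremum in (2) is attained by an even function $\delta^*$, unique up to a positive factor and an additive constant. Let $\epsilon\to0$, with $N$ and $\pi$ varying so that $\sqrt N\gamma\to\lambda\in(0,\infty)$. Fix $z\in\mathbb R$.*

*(i) For any sequence of convex sets $K\subset\mathbb R^N$,*
$$\liminf P(v\in K)\ge G(z)\quad\Longrightarrow\quad\liminf P(v+m\in K)\ge G(z-\lambda\kappa).$$

*(ii) For nonconstant $\delta\in\mathcal C$ and $K=\{x:\sum_i\delta(x_i)\le NE\delta(v_1)+z\sqrt N\sigma(\delta)\}$,*
$$P(v\in K)\to G(z),\qquad P(v+m\in K)\to G\big(z-\lambda\Lambda(\delta)/\sigma(\delta)\big).$$

*(iii) The precision of $\sum_i\delta(x_i)$ tends to $G(\lambda\Lambda(\delta)/(2\sigma(\delta)))$, and*
$$\overline P_{\rm cvx}\to G(\lambda\kappa/2). \tag{3}$$
*The limit (3) is attained by $\sum_i\delta^*(x_i)$, and also by a sequence of Orlicz norms.*

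By (i) and (ii), the same function $\delta^*$ is best at every level of recall. In the bounded case, $\gamma\sim f(0)Em_1^2/2$. The first limit in (iii) is then the approximation (5) of [13], and the "speed" of [13] is $(f(0)Ev_1^2\,\Lambda/(2\sigma))^2$. The main content of the theorem is (i), where $K$ has no structure other than convexity.

Since a measure can ignore components, $\overline P_{\rm cvx}$ is nondecreasing in $N$. Hence, for $z>0$, the least $N$ with $\overline P_{\rm cvx}\ge G(z)$ satisfies
$$N_{\rm cvx}\sim\Big(\frac{2z}{\kappa\gamma}\Big)^2\qquad(\epsilon\to0). \tag{4}$$

## 4. CONVEX SETS AND THE CONVEX ORDER

To prove (i), we will replace the pdf of $v_1+m_1$ by one that is more spread out in the convex order, yet hard to distinguish from $f$. We need to know that spreading the components cannot appreciably increase the probability of a convex set.

Kanter [8] proved an exact comparison of this kind for symmetric convex sets and symmetric unimodal pdfs. It requires the pdfs to be ordered by all increasing functions of $|x|$. This is too strong here, because such functions include the truncated metric of Section 7. Our argument combines log-concavity of marginals with Bessel's inequality. Both ingredients appear in the study of Gaussian convex influences [4].

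**Lemma 1.** *Let $I$ be a compact interval, and $U$ the uniform pdf on the concentric interval three times as long. Let $\phi\ge0$ be bounded and log-concave, with $E_U\phi>0$. There is a concave $\psi:\mathbb R\to\mathbb R$ such that*
$$\sup_I|\phi-\psi|\le217\,\frac{\operatorname{Var}_U\phi}{E_U\phi}.$$

*Proof.* We may assume $I=[-1,1]$ and $E_U\phi=1$. Put $V=\operatorname{Var}_U\phi$.

Suppose first that $V>1/216$. For $x_0\in I$, we have $\phi(x_0)\phi(x)\le\phi((x+x_0)/2)^2$. Integrating over $x\in[-3,3]$ gives $\phi(x_0)\le2E_U\phi^2=2(1+V)$. The constant $\psi=1+V$ therefore has error at most $1+V\le217V$.

Suppose now that $V\le1/216$, and put $r=\sqrt{6V}\le1/6$. Every unit interval in $[-3,3]$ contains a point where $|\phi-1|\le r$. Choose such points $x_1\in[-3,-2]$, $y\in[0,1]$ and $x_2\in[2,3]$. The concave function $u=\log\phi$ satisfies $u\ge\log(1-r)\ge-1.2r$ on $[x_1,x_2]$. For $x\in[-1,0]$, concavity gives
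$$u(x)\le u(y)+\frac{y-x}{x_2-y}\big(u(y)-u(x_2)\big)\le r+2(2.2r).$$
The case $x\in[0,1]$ is symmetric. Thus $|u|\le6r\le1$ on $I$, and there
$$0\le\phi-(1+u)\le u^2\le216V.$$
Since $u$ is finite and concave on $[-2,2]$, the restriction of $1+u$ to $I$ extends to a concave function on $\mathbb R$. ∎

**Theorem 2.** *Let $I$ and $U$ be as in Lemma 1, and let $0<\rho<1$. Let $\mu,\nu$ be pdfs that agree outside $I$ and are both at least $\rho U$. Suppose that $\int\psi\,(\nu-\mu)\ge0$ for every convex $\psi:\mathbb R\to\mathbb R$. Then, for every $N$ and every convex $K\subset\mathbb R^N$,*
$$\nu^{\otimes N}(K)\le\mu^{\otimes N}(K)+\frac{217}{\rho}\,\|\nu-\mu\|_1. \tag{5}$$

*Proof.* For $t\in[0,1]$, write $\mu_t=(1-t)\mu+t\nu=\rho U+(1-\rho)\hat\mu_t$, where $\hat\mu_t$ is a pdf. We generate $X\sim\mu_t^{\otimes N}$ from independent Bernoulli variables $B_i$ of mean $\rho$ and independent $Y_i\sim\hat\mu_t$. If $B_i=0$, then $X_i=Y_i$. If $B_i=1$, then $X_i$ is an independent draw from $U$. Define
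$$\phi_i(x)=P\big((X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_N)\in K\mid B,Y\big).$$
Prékopa's theorem [11] states that marginals of log-concave functions are log-concave. Given $(B,Y)$, each component is fixed or uniform on an interval, so $\phi_i$ is log-concave.

Put $Q_i=\operatorname{Var}_U\phi_i/E_U\phi_i$, with $Q_i=0$ if $E_U\phi_i=0$. In that last case, $\phi_i=0$ almost everywhere on $I$. Concave functions have nonpositive integral against $\nu-\mu$, so Lemma 1 gives
$$\frac d{dt}\mu_t^{\otimes N}(K)=\sum_iE\int\phi_i\,(\nu-\mu)\le217\,\|\nu-\mu\|_1\sum_iEQ_i. \tag{6}$$

Now condition on $(B,Y)$, and let $Z=P(X\in K\mid B,Y)$. For the indices with $B_i=1$, we have $E_U\phi_i=Z$. The variables $\phi_i(X_i)-Z$ for these indices are the projections of $1_K(X)-Z$ on mutually orthogonal subspaces. By Bessel's inequality,
$$\sum_iB_i\operatorname{Var}_U\phi_i\le Z(1-Z),\qquad\text{and so}\qquad\sum_iB_iQ_i\le1.$$
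The variable $Q_i$ depends only on $(B_j,Y_j)_{j\ne i}$, so it is independent of $B_i$. Taking expectations yields $\sum_iEQ_i\le1/\rho$. Integrating (6) over $t$ proves (5). ∎

The error in (5) does not depend on $N$. Its order in $\|\nu-\mu\|_1$ cannot be improved, even for $N=1$. To see this, take $\mu=U$, $\rho=1/2$ and $\nu=U+tW''$, where $W\ge0$ is a smooth bump on $I$ and $t$ is small, and let $K$ be an interval on which $W''>0$.

## 5. OPTIMIZATION OVER ALL NORMS

In this section, we prove Theorem 1. We write $\|\cdot\|$ for the norm of $L^2(f)$, and $C$ for constants depending only on $f$. We assume $\epsilon\le1$. By (A1), $f$ has a positive lower bound on every compact set.

### 5.1 The Best Component Function

Fix a smooth nonincreasing $\chi$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For large $A$, put
$$\chi_A(x)=\chi(|x|-A),\qquad f_0=f\chi_A,\qquad f_1=f-f_0,\qquad\Lambda_A(\delta)=\int h\chi_A\,d\delta'.$$
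Let $F_A=c_0F\,1_{\{|x|\ge A-1\}}$. For a suitable absolute constant $c_0$, the value $F_A(x)$ bounds $|f_1''(x+u)|$ for all $|u|\le1$. It also bounds $|(f(\chi_B-\chi_A))''(x)|$ for all $B>A$. By (A2), $\omega_A=(\int F_A^2/f)^{1/2}$ tends to 0 as $A\to\infty$.

For every $\delta\in\mathcal C$,
$$0\le\Lambda(\delta)-\Lambda_A(\delta)\le C\omega_A\,\sigma(\delta). \tag{7}$$
In the unbounded case, the difference is zero. In the bounded case, integration by parts and the Cauchy–Schwarz inequality give
$$\int f(\chi_B-\chi_A)\,d\delta'=\int\big(f(\chi_B-\chi_A)\big)''\,\big(\delta-E\delta(v_1)\big)\,dx\le\omega_A\sigma(\delta),$$
and we let $B\to\infty$.

The function $|x|$ shows that $\kappa>0$. Take centered $\delta_n\in\mathcal C$ with $\|\delta_n\|=1$ and $\Lambda(\delta_n)\to\kappa$. Convex functions that are bounded in $L^1$ on compact sets are locally uniformly bounded and Lipschitz. Hence a subsequence converges locally uniformly to a convex $\delta^*$. Along it, $d\delta_n'$ converges vaguely to $d\delta^{*\prime}$, and $\|\delta^*\|\le1$ by Fatou's lemma.

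The function $h\chi_A$ is upper semicontinuous with compact support, so (7) gives
$$\kappa\le\limsup\Lambda_A(\delta_n)+C\omega_A\le\Lambda_A(\delta^*)+C\omega_A<\infty.$$
Letting $A\to\infty$ shows that $\delta^*$ is a maximizer. The average of two distinct centered maximizers of norm 1 would have $\Lambda=\kappa$ and norm less than 1, which is impossible. This proves uniqueness, and uniqueness implies that $\delta^*$ is even.

### 5.2 The Effect of the Offsets

Put $k(u)=\frac12E(|m_1|-|u|)_+$, so that $\int k=Em_1^2/2$. Since $\pi$ is symmetric, Taylor's formula gives, for $\psi$ convex or $C^2$,
$$E\psi(x+m_1)-\psi(x)=\int k(y-x)\,d\psi'(y). \tag{8}$$
In particular, $\gamma=\int kf$. We apply the offsets to the central part of $f$ only, by setting
$$\tilde f=f_0*\pi+f_1,\qquad H=f_0*k,\qquad I_A=[-A-2,A+2].$$
Outside $I_A$, the pdf $\tilde f$ equals $f$ and $H$ vanishes. Also $H(0)=\gamma$. By (8), for convex $\psi$,
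$$\int\psi\,(\tilde f-f)=\int H\,d\psi'. \tag{9}$$

**Lemma 2.** *Fix $A$, and take the limit of Theorem 1.*

*(a) $H/\gamma$ converges pointwise and boundedly to $h\chi_A$. If $W\ge0$ is continuous and $W>h\chi_A$ on $I_A$, then eventually $H\le\gamma W$.*

*(b) $\|\tilde f-f\|_1\to0$. On each compact interval, $\tilde f$ is eventually bounded below by a fixed positive constant.*

*(c) The total variation distance between $(f*\pi)^{\otimes N}$ and $\tilde f^{\otimes N}$ has upper limit at most $C\lambda\omega_A$.*

*Proof.* (a) The function $H/\int k$ is a local average of $f_0$ over a radius $\epsilon$. In particular, $\gamma/\int k\to f(0+)\in(0,\infty]$. In the bounded case, it follows that $H/\gamma\to h\chi_A$ uniformly.

In the unbounded case, it follows that $H/\gamma\to0$ uniformly outside any neighborhood of 0. Moreover, $f_0$ and $k$ are even and nonincreasing on $(0,\infty)$, so $H\le H(0)=\gamma$. Since $W>1$ near 0, both claims hold in this case too.

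(b) Translations are continuous in $L^1$, which gives the first claim. Let $c>0$ bound $f$ from below within distance 1 of the interval. On the interval, $\tilde f\ge c\,(1+\chi_A*\pi-\chi_A)$, which is eventually at least $c/2$.

(c) By (8),
$$|f*\pi-\tilde f|=|f_1''*k|\le F_A\int k\le C\gamma F_A.$$
Eventually $\tilde f\ge f/2$ on $\{|x|\ge A-1\}$. Indeed, the two functions agree outside $I_A$, and $\tilde f\to f$ uniformly on the rest of this set. The Kullback–Leibler divergence of $f*\pi$ from $\tilde f$ is thus at most
$$\int(f*\pi-\tilde f)^2/\tilde f\le C\gamma^2\omega_A^2.$$
This divergence is additive over components, and Pinsker's inequality concludes the proof. ∎

### 5.3 A Least Favorable Pdf

The next lemma is the dual form of (2). It provides a perturbation of $f$ that dominates the offsets in the convex order, and whose size is governed by $\kappa$.

**Lemma 3.** *For each large $A$ and each $\theta>0$, there is a compactly supported $C^2$ function $W\ge0$ such that $W>h\chi_A$ on $I_A$ and $\|W''/f\|\le\kappa+\theta$.*

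*Proof.* Let $\mathcal W$ be the convex set of compactly supported $C^2$ functions $W\ge h\chi_A$. Let $w_0$ be the element of least norm in the closure of $\{W''/f:W\in\mathcal W\}$ in $L^2(f)$. Then
$$\int w_0W''\,dx\ge\|w_0\|^2\qquad\text{for all }W\in\mathcal W. \tag{10}$$
We can add to $W$ any positive multiple of a nonnegative test function $\varphi$. Hence $\int w_0\varphi''\ge0$ for all such $\varphi$, and $w_0$ has a convex version.

The left side of (10) is therefore $\int W\,dw_0'$. Its infimum over $\mathcal W$ is $\Lambda_A(w_0)$, because $h\chi_A$ is upper semicontinuous with compact support. Thus
$$\|w_0\|^2\le\Lambda_A(w_0)\le\kappa\|w_0\|.$$
Choose $W\in\mathcal W$ with $\|W''/f\|<\kappa+\theta$, and add a small multiple of a nonnegative test function that is positive on $I_A$. ∎

### 5.4 The Best Precision

*Proof of (i).* Fix $A$ and $\theta$, and take $W$ from Lemma 3. The function $w=W''/f$ is bounded and nonzero, and $Ew(v_1)=0$. Eventually,
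$$g=f+\gamma W''=f\,(1+\gamma w)$$
is a pdf with $g\ge f/2$. By (9) and Lemma 2(a), eventually every convex $\psi$ satisfies
$$\int\psi\,(g-\tilde f)=\int(\gamma W-H)\,d\psi'\ge0.$$
The pdfs $g$ and $\tilde f$ agree outside a fixed compact interval. By Lemma 2(b), Theorem 2 applies with a fixed $\rho$, and $\|g-\tilde f\|_1\to0$. Together with Lemma 2(c), this gives, uniformly over convex $K$,
$$P(v+m\in K)\ge g^{\otimes N}(K)-C\lambda\omega_A-o(1). \tag{11}$$

The rest is the usual Neyman–Pearson argument for local alternatives [14]. Put $L=\prod_i(1+\gamma w(v_i))$ and $\ell=\lambda\|w\|$. Since $w$ is bounded, expanding the logarithm shows that $\log L$ converges in law to a Gaussian variable of mean $-\ell^2/2$ and variance $\ell^2$. With $c=e^{\ell z-\ell^2/2}$, we have
$$g^{\otimes N}(K)=E[L1_K(v)]\ge cP(v\in K)-E(c-L)_+,$$
$$E(c-L)_+\to cG(z)-G(z-\ell).$$
Hence $\liminf g^{\otimes N}(K)\ge G(z-\lambda(\kappa+\theta))$. We insert this in (11), and let $\theta\to0$ and $A\to\infty$.

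*Proof of (ii).* The first limit is the central limit theorem. By (9) and Lemma 2(a), the mean of $\delta$ under $\tilde f$ is $E\delta(v_1)+\gamma(\Lambda_A(\delta)+o(1))$. Since $\tilde f=f$ outside $I_A$ and $\|\tilde f-f\|_1\to0$, the variance tends to $\sigma(\delta)^2$ and Lindeberg's condition holds. Thus
$$\tilde f^{\otimes N}(K)\to G\big(z-\lambda\Lambda_A(\delta)/\sigma(\delta)\big).$$
We apply Lemma 2(c) and (7), and let $A\to\infty$.

*Proof of (iii).* By monotonicity, (1) lies between $D_{11}(t)$ and $1-D_{12}(t)$ for every $t$. The first claim follows from (ii) with $z=\lambda\Lambda(\delta)/(2\sigma(\delta))$.

Suppose that $\overline P_{\rm cvx}>G(z)$ along a subsequence. Then some convex sets satisfy $P(v\in K)>G(z)$ and $P(v+m\in K)<G(-z)$. By (i), $z-\lambda\kappa\le-z$. With the first claim for $\delta^*$, this proves (3).

Finally, normalize $\delta^*(0)=0$. The set in (ii), for $\delta=\delta^*$ and $z=\lambda\kappa/2$, is a symmetric convex body. It is the unit ball of the required Orlicz norm. ∎

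## 6. APPLICATION TO FEATURE PDFS

We call $\delta$ **optimal** when $\Lambda(\delta)/\sigma(\delta)=\kappa$, and we call $L_\beta$ optimal when $|x|^\beta$ is. In the limit of Theorem 1, an optimal measure is beaten by no convex measure. A non-optimal $\delta\in\mathcal C$ is strictly beaten by a norm.

Optimality can be tested on the functions $\eta_t(x)=(|x|-t)_+$, for which $\Lambda(\eta_t)=2h(t)$.

**Lemma 4.** *Under (A1) and (A2), an even nonconstant $\delta\in\mathcal C$ is optimal if and only if*
$$R(t):=\Lambda(\delta)\operatorname{Cov}\big(\delta(v_1),\eta_t(v_1)\big)-2h(t)\sigma(\delta)^2\ge0\qquad\text{for all }t\ge0.$$
*In that case, $R=0$ almost everywhere on $(0,\infty)$ for the measure $d\delta'$.*

*Proof.* The derivative of $\Lambda/\sigma$ at $\delta$ in the direction $\eta_t$ is $-R(t)/\sigma(\delta)^3$, so the condition is necessary.

Every even convex function is a constant plus $\int\eta_t\,d\zeta(t)$, for a nonnegative measure $\zeta$ on $[0,\infty)$. Integrating $R\ge0$ against the measure of $\delta^*$ gives
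$$\Lambda(\delta^*)\sigma(\delta)^2\le\Lambda(\delta)\operatorname{Cov}(\delta,\delta^*)\le\Lambda(\delta)\sigma(\delta)\sigma(\delta^*),$$
so the condition is sufficient. The integral of $R$ against the measure of $\delta$ itself is zero, which proves the last claim. ∎

Put $X=|v_1|$ and $\overline X=EX$. For $L_1$, the condition reads
$$S(t):=2\int_0^\infty x\,(x+t-\overline X)\,f(x+t)\,dx\ \ge\ h(t)\operatorname{Var}X\qquad(t\ge0). \tag{12}$$
Equality always holds at $t=0$.

### 6.1 Exponential, Gamma and Weibull

In the unbounded case, $h(t)=0$ for $t>0$. Then (12) holds, since $S(t)$ is the covariance of two nondecreasing functions of $X$.

In the bounded case, suppose that $f$ is log-convex on $(0,\infty)$. Then $f(x+t)/f(x)$ is nondecreasing in $x$, and equals $h(t)$ at $x=0$. The function $x(x-\overline X)$ changes sign only at $\overline X$, from negative to positive. Therefore
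$$S(t)\ge2\int_0^\infty x(x-\overline X)f(x+t)\,dx\ge\frac{f(\overline X+t)}{f(\overline X)}\operatorname{Var}X\ge h(t)\operatorname{Var}X,$$
and (12) holds again.

Up to scale, the family fitted to color histograms in [13] is
$$e(x)\propto x^{ab-1}\exp(-x^a)\,1_{\{x>0\}},\qquad a,b>0. \tag{13}$$
It contains the gamma pdfs ($a=1$, shape $b$) and the Weibull pdfs ($b=1$, shape $a$). For all $a$ and $b$, the pdf $f$ has finite variance, and is positive and $C^2$ away from 0. If $ab>1/2$, then $e\in L^2$, so $f$ is continuous and positive at 0. If $ab\le1/2$, then $e$ decreases and $\int e^2=\infty$, so we are in the unbounded case. This proves (A1).

For (A2), put $e_*(x)=\sup_{|u|\le1}(e+|e'|+|e''|)(x+u)$. For $x\ge2$, the Cauchy–Schwarz inequality gives
$$F(x)^2\le f(x)\int_0^\infty\frac{e_*(x+y)^2}{e(x+y)}\,e(y)\,dy.$$
Hence $\int_2^\infty F^2/f\le\int_2^\infty e_*^2/e$. This is finite, because the last integrand is at most a polynomial times $\exp(x^a-2(x-1)^a)$.

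Finally, $e$ is log-convex on $(0,\infty)$ when $a\le1$ and $ab\le1$. By Hölder's inequality, $f$ is then log-convex there too. We have proved the following.

**Theorem 3.** *Under (A1) and (A2), $L_1$ is optimal in the unbounded case, and whenever $f$ is log-convex on $(0,\infty)$. In the family (13), it is optimal if $ab\le1/2$, and also if $a\le1$ and $ab\le1$. This includes all gamma and Weibull pdfs of shape at most 1.*

These are exactly the gamma and Weibull pdfs whose mode is at zero, a feature that [13] observed to be common in histogram components.

### 6.2 Exponential of a Power

As in [13], we now prescribe $f(x)\propto e^{-|x|^p}$ directly, with $p>0$. Assumptions (A1) and (A2) hold, and for $t>0$,
$$f''(t)/f(t)=p^2t^{2p-2}-p(p-1)t^{p-2}. \tag{14}$$
We first consider $L_1$. For $p\le1$, it is optimal by Theorem 3.

Let $1<p\le3/2$. Then $R=2(S-h\operatorname{Var}X)$ satisfies $R(0)=R'(0)=0$ and tends to 0 at infinity. Moreover,
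$$\frac{R''(t)}{2f(t)}=2(t-\overline X)-\frac{\operatorname{Var}X}{f(0)}\,\frac{f''(t)}{f(t)}.$$
For these values of $p$, (14) is concave. So the right side is convex, and the set where $R''<0$ is an interval, possibly empty.

To the left of this interval, $R$ is convex with $R(0)=R'(0)=0$, hence nonnegative. To its right, $R$ is convex and tends to 0, hence nonnegative. On the interval, $R$ is concave with nonnegative limits at both ends. Thus $R\ge0$, and $L_1$ is optimal.

Let $p>3/2$. From $f(x+t)\le f(t)e^{-pt^{p-1}x}$, we get $S(t)/f(t)=O(t^{3-2p})\to0$ as $t\to\infty$. So (12) fails.

Now let $1<\beta<\infty$. If $L_\beta$ is optimal, Lemma 4 and continuity force $R=0$ on $(0,\infty)$. Differentiating twice gives $f''/f=c\,(t^\beta-EX^\beta)$ with $c>0$. By (14), this requires $p=\beta=2$.

Conversely, if $p=2$, then $\delta=f''/f=4x^2-2$ satisfies $\operatorname{Cov}(\delta,\eta_t)=2f(t)$ and $\sigma(\delta)^2=f(0)\Lambda(\delta)$, so $R=0$. This completes the classification.

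**Theorem 4.** *Let $f(x)\propto e^{-|x|^p}$ and $1\le\beta<\infty$. Then $L_\beta$ is optimal if and only if either $\beta=1$ and $p\le3/2$, or $\beta=p=2$.*

The numerical threshold $1.7364$ of [13] thus becomes exactly $3/2$ when all norms compete.

### 6.3 Nearly Uniform

The gain in speed over the $L_\beta$ distances can be arbitrarily large. Let a feature perturbation be a uniform variable on $[0,1]$ plus $\vartheta$ times an independent variable with pdf proportional to $(1+x^2)^{-2}$. Then (A1) holds and $f\le1$. For fixed $\vartheta>0$, the ratio $F/f$ is bounded, because this property holds for the second pdf and is preserved by convolution. So (A2) holds.

The speed of $L_\beta$ is defined only for $\beta<3/2$, since $E|v_1|^3=\infty$. For $\delta=|x|^\beta$ with $1\le\beta<3/2$, splitting the integral at $|x|=1$ gives
$$f(0)\Lambda(\delta)\le2\beta+\beta(\beta-1)<4.$$
As $\vartheta\to0$, $f$ converges uniformly to $(1-|x|)_+$, and $v_1$ converges in $L^2$ to a variable with this pdf. The events $X\le1/4$ and $X\ge1/2$ keep positive probability, so $\sigma(\delta)$ is bounded below uniformly in $\beta$. All these speeds therefore stay bounded.

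On the other hand, for fixed $0<t<1$, we have $\Lambda(\eta_t)\to2(1-t)$ and $E\eta_t(v_1)^2\to(1-t)^4/6$. Hence $\liminf\kappa\ge2\sqrt6/(1-t)$ for every such $t$, and the best speed tends to infinity.

## 7. THE COST OF CONVEXITY

Singularities of a pdf are known to allow faster rates of inference [7]. Formula (4) limits how far a convex measure can exploit them. For comparison, we use the truncated metric
$$d_\epsilon(q-s)=\sum_i\min(|q_i-s_i|,\epsilon),$$
which satisfies the triangle inequality but is not convex.

Let $m_i=\pm\epsilon$ and $T(x)=(1-|x|/\epsilon)_+$, so that $d_\epsilon(x)=\epsilon\sum_i(1-T(x_i))$. The means of $T(v_1)$ and $T(v_1+m_1)$ are $r_0$ and $r_1$, where
$$r_j=\epsilon\int(1-|x|)_+\,f(\epsilon(x+j))\,dx.$$
Their variances are at most $r_0$ and $r_1$. When $r_0>r_1$, Chebyshev's inequality at the midpoint threshold gives
$$\overline P(d_\epsilon)\ge1-\frac{4r_0}{N(r_0-r_1)^2}. \tag{15}$$
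Also $k=\epsilon T/2$, so $\gamma=\epsilon r_0/2$.

For exponential features, $f(x)=\frac12e^{-|x|}$. Then $r_0\sim\epsilon/2$ and $r_0-r_1\sim\epsilon^2/3$. By Theorem 3, $\kappa=2/\sqrt{\operatorname{Var}X}=2$.

For gamma features of shape $b<1/2$, as $x\downarrow0$,
$$f(x)=\frac{e^{-x}x^{2b-1}}{\Gamma(b)^2}\int_0^\infty(y(1+y))^{b-1}e^{-2xy}\,dy\sim c\,x^{2b-1},$$
with $0<c<\infty$. The integral $\int(1-|x|)_+|x+j|^{2b-1}dx$ is the second difference at $j$ of $|x|^{2b+1}/(2b(2b+1))$. Hence $r_0\sim c'\epsilon^{2b}$ with $c'>0$, and $r_1/r_0\to4^b-1<1$. Substituting in (4) and (15) gives the following.

**Theorem 5.** *Let the features be gamma of shape $b$ and scale 1, and let $m_i=\pm\epsilon$. Fix $z>0$. As $\epsilon\to0$, the number of components needed to reach the precision $G(z)$ is as follows, with $c_b>0$.*

| Shape | Best convex measure | Truncated metric $d_\epsilon$ |
|---|---|---|
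| $b=1$ | $\sim16z^2\epsilon^{-4}$ | $O(\epsilon^{-3})$ |
| $b<1/2$ | $\sim c_bz^2\epsilon^{-2-4b}$ | $O(\epsilon^{-2b})$ |

For $b<1/2$, the ratio of the two exponents is $2+1/b$. So no single polynomial, valid for all shapes, bounds the number of components needed by the best norm in terms of the number needed by a metric.

## 8. CONCLUSIONS

In the model of Section 2, the search over all norms reduces asymptotically to the one-dimensional problem (2). Coupling the components, weighting them unequally or giving up symmetry does not raise the limiting precision, as long as the balls remain convex. For gamma and Weibull features with a mode at zero, the search ends at $L_1$. Among functions of $q-s$, further progress for these features requires non-convex balls, and the gain can then be polynomially large.

The first limit of these results is that Theorem 1 gives no rate of convergence, although Theorem 2 holds in every dimension. The second is the model: components are iid, and the threshold is common to all queries, as in the criterion of [13]. Thresholds chosen separately for each query are not covered. Neither are exactly uniform features, which violate (A1), nor the measures $S_{\alpha,\beta}$ of [13] with $\alpha\ne1$, which are not functions of $q-s$.
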